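# A SHORT PROOF OF THE SHEN–WASSERMAN THEOREM ON POSTERIOR RATES

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the general theorem of Shen and Wasserman (2001) on posterior rates of convergence, with its hypotheses and exponents unchanged. At a controlled cost, the denominator in Bayes' formula can be replaced by any fixed probability density. One choice of density handles the complement of the sieve, and another handles the sieve. The tools are Fubini's theorem, the inequalities of Markov and Chebyshev, and completing a square.

**1. Introduction.** Shen and Wasserman (2001), hereafter SW, bounded the rate at which a posterior concentrates in terms of the entropy of a sieve, the prior mass outside the sieve and the prior mass near the truth. Their main result is their Theorem 4, and their Theorem 3 is its compact case. Ghosal, Ghosh and van der Vaart (2000) independently obtained a closely related theorem.

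The hard step is to bound the posterior mass of the part of the sieve that is far from the truth. SW use the likelihood ratio inequality of Wong and Shen (1995), which is proved by chaining. Ghosal, Ghosh and van der Vaart (2000) and Birgé (2015) use the theory of testing between convex sets; see Le Cam (1986). Walker (2004), Walker, Lijoi and Prünster (2007) and Xing (2008) use a martingale argument based on restricted predictive densities.

Our proof has no separate probabilistic argument for this step. Let $\theta$ be the true parameter. For every probability density $W$ on the space of samples, with high probability,

$$
\pi(B|Y^n)\le D\int_B E_\theta^n\left[\frac{\prod_{i=1}^n p_\eta(Y_i)}{W(Y^n)}\right]d\pi(\eta), \tag{1.1}
$$

where the factor $D$ is governed by the prior mass near $\theta$ and does not depend on $W$. When $W$ is the true density of the sample, the expectation is at most 1. This is the usual bound for the complement of the sieve. When $W$ is a suitable finite mixture of product densities, the expectation is exponentially small on the far part of the sieve. Together these two choices prove the theorem.

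Section 2 fixes notation. Section 3 proves (1.1) and constructs the components of the mixture. Section 4 deduces the theorem, and Section 5 compares the proof with earlier ones. The Appendix treats a variant with local entropy.

The ingredients have precedents. The change of measure in Lemma 1 is of the kind used in Barron's (1988) merging and Kleijn's (2017) remote contiguity. The interpolation of square roots and the completed square in Lemma 2 are adapted from Birgé's explicit robust tests [Birgé (2007), Section 6; Birgé (2013)]. Uniform mixtures over a net are familiar from Yang and Barron (1999). What we believe to be new is the use of a free denominator $W$, which reduces the whole theorem to one first-moment bound. No result from these papers or from SW is assumed.

**2. Notation.** Let $\{p_\eta;\eta\in\Omega\}$ be probability densities with respect to a $\sigma$-finite measure $\lambda$ on $\mathcal Y$, with $p_\eta(y)$ jointly measurable. Let $\pi$ be a prior on $\Omega$. All subsets of $\Omega$ considered below are measurable. The sample $Y^n=(Y_1,\dots,Y_n)$ is i.i.d. with density $p_\theta$. Write $f^{\otimes n}(y^n)=\prod_i f(y_i)$, and let $P_\eta^n$ be the law with density $p_\eta^{\otimes n}$. Unqualified probabilities refer to $P_\theta^n$. The posterior is

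$$
\pi(B|Y^n)=\frac{\int_B p_\eta^{\otimes n}(Y^n)\,d\pi(\eta)}{M_n(Y^n)},\qquad M_n=\int_\Omega p_\eta^{\otimes n}\,d\pi(\eta).
$$

With $\Lambda_\eta=\log(p_\theta/p_\eta)$, define

$$
S(t)=\{\eta;\ E_\theta\Lambda_\eta\le t,\ \operatorname{Var}_\theta\Lambda_\eta\le t\},\qquad D_n(t)=\frac{e^{4nt}}{\pi(S(t))}.
$$

Throughout, $t>0$ is such that $\pi(S(t))>0$.

For nonnegative integrable functions $f$ and $g$, let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2d\lambda$. Put $h(\theta,\eta)=h(p_\theta,p_\eta)$, which is at most $\sqrt2$. A *$\delta$-net* of $B\subset\Omega$ is a list of nonnegative integrable functions $q_1,\dots,q_N$ such that each $\eta\in B$ satisfies $h(p_\eta,q_j)\le\delta$ for some $j$.

A *$\delta$-bracket* is a set $\{f;\ f^L\le f\le f^U\text{ a.e.}\}$ with $h(f^L,f^U)\le\delta$. The bracketing entropy $H_B(\delta,\Omega')$ is the logarithm of the least number of $\delta$-brackets that cover $\{p_\eta;\eta\in\Omega'\}$. It is nonincreasing in $\delta$. The lower ends of the brackets in such a cover form a $\delta$-net.

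Finally, $a_n\preceq b_n$ and $b_n\succeq a_n$ mean that $a_n\le Cb_n$ for some constant $C$ and all large $n$.

**3. Lower bounds on $M_n$.** The first lemma is (1.1).

LEMMA 1. *Let $W$ be a probability density on $\mathcal Y^n$ with $W(Y^n)>0$ almost surely. Then*

$$
P_\theta^n\left(M_n\le \pi(S(t))e^{-3nt}\,W\right)\le\frac2{nt}. \tag{3.1}
$$

*Moreover, for each $B\subset\Omega$, with probability at least $1-3/(nt)$,*

$$
\pi(B|Y^n)\le D_n(t)\int_B E_\theta^n\left[\frac{p_\eta^{\otimes n}}{W}\right]d\pi(\eta). \tag{3.2}
$$

PROOF. Let $F$ be the event in (3.1). Since $W$ integrates to 1, Fubini's theorem gives

$$
\int_{S(t)}P_\eta^n(F)\,d\pi(\eta)\le\int_F M_n\,d\lambda^n\le\pi(S(t))e^{-3nt}.
$$

Hence $P_\eta^n(F)\le e^{-3nt}$ for some $\eta\in S(t)$. For this $\eta$, the sum $T=\sum_i\Lambda_\eta(Y_i)$ has mean and variance at most $nt$, and $p_\theta^{\otimes n}\le e^{2nt}p_\eta^{\otimes n}$ on $\{T\le2nt\}$. By Chebyshev's inequality,

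$$
P_\theta^n(F)\le P_\theta^n(T>2nt)+e^{2nt}P_\eta^n(F)\le\frac1{nt}+e^{-nt}\le\frac2{nt}.
$$

Now put $X=\int_B(p_\eta^{\otimes n}/W)\,d\pi(\eta)$. Off $F$ we have $\pi(B|Y^n)\le e^{3nt}X/\pi(S(t))$. By Markov's inequality, $X>e^{nt}E_\theta^nX$ has probability at most $e^{-nt}\le1/(nt)$. By Fubini's theorem, $E_\theta^nX$ is the integral in (3.2). □

We next choose the factors from which $W$ will be built. Given a density $f$, we want a density $w$ that makes $E_\theta[f/w]$ small. The natural choice is $w\propto\sqrt{p_\theta f}$. Adding a multiple of $p_\theta$ allows one $w$ to serve for all $f$ near a given $q$.

LEMMA 2. *Let $q\ge0$ be integrable, and let $w$ be the probability density proportional to $p_\theta+3\sqrt{p_\theta q}$. Then, for every probability density $f$,*

$$
E_\theta\left[\frac fw\right]\le\exp\left\{-\tfrac23h^2(p_\theta,f)+9h^2(q,f)\right\}.
$$

PROOF. Write $p=p_\theta$ and $v=(\sqrt p+3\sqrt q)/4$, and set

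$$
Z=\int\sqrt p\,v\,d\lambda,\qquad I=\int_{\{p>0\}}\frac{\sqrt p\,f}{v}\,d\lambda .
$$

Then $w=\sqrt p\,v/Z$, so $E_\theta[f/w]=ZI\le e^{Z-1}e^{I-1}$.

Let $x=\sqrt p-\sqrt f$ and $z=\sqrt q-\sqrt f$, so that $v-\sqrt f=(x+3z)/4$. On $\{p>0\}$ we have $\sqrt p/v\le4$, and therefore

$$
\begin{aligned}
\sqrt p\,v+\frac{\sqrt p\,f}{v}&=2\sqrt{pf}+\frac{\sqrt p}{v}\left(v-\sqrt f\right)^2\\
&\le p+f-x^2+\tfrac14(x+3z)^2\\
&\le p+f-\tfrac23x^2+9z^2 .
\end{aligned}\tag{3.3}
$$

The last two lines differ by $(x-9z)^2/12$. The last line is also nonnegative on $\{p=0\}$, where $x^2=f$. Integration gives $Z+I-2\le-\frac23h^2(p,f)+9h^2(q,f)$. □

**4. General results.** We first bound the posterior mass of a set that has a finite net, and then deduce the rate theorem.

4.1. *Compact sets.* The following bound holds for every sample size.

THEOREM 1. *Suppose that $B\subset\{\eta;\ h(\theta,\eta)>\varepsilon\}$ has a $\delta$-net of size $N$. Then, with probability at least $1-3/(nt)$,*

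$$
\pi(B|Y^n)\le D_n(t)\,N\exp\left\{9n\delta^2-\tfrac23n\varepsilon^2\right\}.
$$

PROOF. Let $w_j$ be the density that Lemma 2 assigns to the net point $q_j$, and take $W=N^{-1}\sum_jw_j^{\otimes n}$. Given $\eta\in B$, choose $j$ with $h(p_\eta,q_j)\le\delta$. Since $W\ge w_j^{\otimes n}/N$, independence and Lemma 2 give

$$
E_\theta^n\left[\frac{p_\eta^{\otimes n}}W\right]\le N\left(E_\theta\left[\frac{p_\eta}{w_j}\right]\right)^n\le N\exp\left\{9n\delta^2-\tfrac23n\varepsilon^2\right\}.
$$

Substitute this in (3.2). □

4.2. *Non-compact spaces.* The next statement is Theorem 4 of SW, with explicit bounds on $K$ and on the exceptional probability.

THEOREM 2. *Let $a,d>0$ and $c=(2/3)^{5/2}/512$. Let $r_n$ and $t_n$ be positive sequences, and put $\varepsilon_n=\max\{r_n,t_n^{1/2}\}$. Assume that $n\varepsilon_n^2\to\infty$ and that, for some sets $\Omega_n\subset\Omega$,*

$$
\int_{r_n^2/2^8}^{\sqrt2r_n}H_B^{1/2}(u/a,\Omega_n)\,du\le c\sqrt n\,r_n^2, \tag{4.1}
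$$

$$
\pi(\Omega_n^c)\le e^{-dn\varepsilon_n^2}, \tag{4.2}
$$

$$
\pi(S(dt_n/16))\succeq e^{-dnt_n/8}. \tag{4.3}
$$

*Let $K\ge(6+3d+108/a^2)^{1/2}$ and $A_n=\{\eta;\ h(\theta,\eta)\le K\varepsilon_n\}$. Then*

$$
\pi(A_n^c|Y^n)\preceq\exp\left\{-\frac{nK^2\varepsilon_n^2}2\right\}+\exp\left\{-\frac{nd\varepsilon_n^2}4\right\} \tag{4.4}
$$

*outside an event of probability at most $96/(dn\varepsilon_n^2)$, which tends to 0. If $\Omega_n=\Omega$, the second term can be omitted.*

PROOF. We may assume $r_n\le1$, since otherwise $A_n^c$ is empty. Take $t=d\varepsilon_n^2/16$. Since $t\ge dt_n/16$, condition (4.3) gives $\pi(S(t))\succeq e^{-2nt}$. Hence

$$
D_n(t)\preceq e^{6nt}=e^{3dn\varepsilon_n^2/8}.
$$

Let $\delta=\sqrt2r_n/a$. The interval in (4.1) has length at least $r_n$, and the integrand is at least $H_B^{1/2}(\delta,\Omega_n)$. Thus $\Omega_n$ has a $\delta$-net with $\log N\le c^2nr_n^2\le n\varepsilon_n^2$. By Theorem 1 and the choice of $K$,

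$$
\pi(A_n^c\cap\Omega_n|Y^n)\preceq\exp\left\{\left(\frac{3d}8+1+\frac{18}{a^2}-\frac{2K^2}3\right)n\varepsilon_n^2\right\}\le e^{-nK^2\varepsilon_n^2/2}.
$$

By (3.2) with $W=p_\theta^{\otimes n}$, and by (4.2),

$$
\pi(\Omega_n^c|Y^n)\le D_n(t)\,\pi(\Omega_n^c)\preceq e^{-5dn\varepsilon_n^2/8}\le e^{-dn\varepsilon_n^2/4}.
$$

This posterior mass is zero if $\Omega_n=\Omega$. Each of the two bounds fails with probability at most $3/(nt)=48/(dn\varepsilon_n^2)$. Adding them proves the theorem. □

REMARK. The case $\Omega_n=\Omega$, $d=16$ is Theorem 3 of SW. Their exponent $c_1K^2/2$, with $c_1<1$, is replaced by $K^2/2$. Condition (4.1) was used only to produce a single net, so a bound on ordinary metric entropy is enough, as in Ghosal, Ghosh and van der Vaart (2000).

4.3. *Variants.* The proof of the main theorem is now complete. We record two other forms of the result that appear in SW.

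Their Theorem 2 allows an arbitrary pseudo-distance, but takes the likelihood ratio bound as a hypothesis. That hypothesis says that, with probability tending to 1, $p_\eta^{\otimes n}/p_\theta^{\otimes n}\le e^{-c_1K^2n\varepsilon_n^2}$ for all $\eta$ outside the ball $A_n$ of radius $K\varepsilon_n$, for each $K\ge1$. It is also assumed that $\pi(S(t_n))\succeq e^{-2nt_n}$ and $n\varepsilon_n^2\to\infty$. Apply (3.1) with $W=p_\theta^{\otimes n}$ and $t=\varepsilon_n^2$. With probability tending to 1, we get

$$
\pi(A_n^c|Y^n)\preceq e^{(5-c_1K^2)n\varepsilon_n^2}\le e^{-c_1K^2n\varepsilon_n^2/2}
$$

once $K^2\ge10/c_1$, which is their conclusion.

SW also remark that local entropy can be used in the compact case. Put $\Omega(s)=\{\eta;\ h(\theta,\eta)\le2s\}$. A condition on $\Omega(r_n)$ alone places no restriction on $A_n^c$. We therefore read the remark as in its source, Wong and Shen (1995), where the condition is imposed at all radii $s\ge r_n$ and $a=10$.

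THEOREM 3. *Let $a\ge1$, and let $c$, $\varepsilon_n$ and $A_n$ be as in Theorem 2. Assume that $n\varepsilon_n^2\to\infty$, that $\pi(S(t_n))\succeq e^{-2nt_n}$, and that*

$$
\int_{s^2/2^8}^{\sqrt2s}H_B^{1/2}(u/a,\Omega(s))\,du\le c\sqrt n\,s^2\qquad\text{for }r_n\le s\le\sqrt2. \tag{4.5}
$$

*Then, for $K\ge10$, we have $\pi(A_n^c|Y^n)\preceq e^{-nK^2\varepsilon_n^2/2}$ with probability tending to 1.*

The proof is in the Appendix.

**5. Discussion.** The earlier proofs known to us have three parts: a lower bound on $M_n/p_\theta^{\otimes n}$, a first-moment bound on $\Omega_n^c$, and a further argument on $A_n^c\cap\Omega_n$. The first two parts are, up to constants, the case $W=p_\theta^{\otimes n}$ of Lemma 1. Allowing a general $W$ adds nothing to the proof of that lemma, so the comparison rests on the third part.

In SW this part controls a supremum of likelihood ratios, which takes truncation, exponential inequalities and chaining. One cannot avoid this by simply replacing each density with its upper bracket, as in Barron, Schervish and Wasserman (1999) or Corollary 3.3 of Zhang (2006). To give the rate $\varepsilon_n$, that device needs brackets whose excess mass is of order $\varepsilon_n^2$. A bracket of Hellinger width $\varepsilon_n$ can have excess mass of order $\varepsilon_n$.

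The testing proof obtains a test for each ball of a cover, bounds its two errors, combines the tests, and splits the posterior according to the outcome. Birgé's explicit tests remove the need for a minimax theorem, but the other steps remain. A test could be extracted from our $W$, but we never have to form one or estimate its errors. We use only that $W$ integrates to 1 and exceeds each of its summands.

The martingale proof is the shortest earlier one that we know. It partitions the sieve into cells and takes the square root of the integrated likelihood ratio of each cell. It expresses the successive ratios of this process through predictive densities restricted to the cell, and uses the convexity of Hellinger balls to keep these random densities away from $p_\theta$. It then iterates conditional expectations over the sample and sums over the cells.

Here the third part is the pointwise inequality (3.3), integrated once and raised to the power $n$. It involves no stochastic process, conditioning, test or convexity argument.

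## APPENDIX: LOCAL ENTROPY

PROOF OF THEOREM 3. Let $K\varepsilon_n\le s\le\sqrt2$. Restrict the integral in (4.5) to $[s^2/2^8,s/10]$, an interval of length at least $s/11$. Since $a\ge1$, monotonicity gives

$$
H_B(s/10,\Omega(s))\le(11c)^2ns^2\le ns^2/100.
$$

Take $t=s^2/100$. Then $t\ge t_n$, so $D_n(t)\le Ce^{6nt}$ for all large $n$, uniformly in $s$. Apply Theorem 1 to $B_s=\{\eta;\ s<h(\theta,\eta)\le2s\}$ with $\delta=s/10$. Outside an event of probability at most $300/(ns^2)$,

$$
\pi(B_s|Y^n)\le C\exp\left\{\left(\frac{6+1+9}{100}-\frac23\right)ns^2\right\}\le Ce^{-ns^2/2}.
$$

The sets $B_s$ with $s=2^kK\varepsilon_n\le\sqrt2$, $k\ge0$, cover $A_n^c$. Their exceptional probabilities sum to at most $400/(nK^2\varepsilon_n^2)$, which tends to 0. With $b_n=nK^2\varepsilon_n^2/2$, the posterior bounds sum to at most $C\sum_{k\ge0}e^{-4^kb_n}$. This is at most $2Ce^{-b_n}$ as soon as $b_n\ge\log2$. □
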